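# Sharp Rates for Private Nonconvex Optimization under Distributional Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) gives extra weight to the records on which a model performs badly, and this makes those records harder to protect. For bounded, smooth, nonconvex losses and a $\psi$-divergence penalty, Xu et al. obtain expected gradient norm $\widetilde O((\sqrt d/(n\varepsilon))^{2/3})$ under differential privacy (DP). Under the same assumptions, we improve this to

$$\widetilde O\Big(\min\Big\{\Big(\frac{\sqrt d}{N}\Big)^{2/3},\ \frac{d^{2/3}}{N}\Big\}\Big),\qquad N=\frac{n\varepsilon}{\bar\kappa},$$

where $\bar\kappa$ bounds the relative weight of a record. Our main result is a matching lower bound. For KL divergence, and for ordinary empirical risk minimization, this rate is optimal up to logarithms on both sides of the transition $d=N$ among all algorithms that depend on the data only through the objective function. Such algorithms may know the whole objective and use unlimited computation. When $n$ is sufficiently large in terms of the other parameters, we also prove the $d^{2/3}$ lower bound for unrestricted algorithms.

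## 1. Introduction

A model trained on one distribution is often used on another. DRO prepares for this by minimizing the loss under an adversarial reweighting of the training set. When that set is sensitive, the model should also be differentially private. For nonconvex losses, the basic question is how small the gradient of the robust objective can be made.

Xu et al. [1] give two variance-reduced algorithms with error $\widetilde O((\sqrt d/(n\varepsilon))^{2/3})$. Their bounds carry a factor at least linear in the weight bound $\bar\kappa$, which is exponential in the inverse penalty for KL divergence. They prove no lower bound.

Even for empirical risk minimization (ERM), the published lower bound is the convex one, of order $\sqrt d/(n\varepsilon)$ [2]. Lowy, Ullman and Wright [3] reach $\widetilde O(d^{2/3}/(n\varepsilon))$ for ERM when a near-minimizer lies in a known bounded set. They leave open whether the remaining factor $d^{1/6}$ is necessary. Their method uses the exponential mechanism, so an argument that counts gradient queries or charges for each iterate cannot answer this question.

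We study algorithms that are given the entire objective. Our contributions are as follows.

1. **A faster rate for DP-DRO.** For every divergence covered by [1], we attain the rate in the abstract (Theorem 1). The dependence on $n$ improves from $n^{-2/3}$ to $n^{-1}$ once $N\ge d$. For $N\le d$, the factor $\bar\kappa$ improves to $\bar\kappa^{2/3}$. The algorithm adapts the warm start of [3] to an unbounded domain.
2. **A matching lower bound in all regimes.** For KL divergence and for ERM, we determine the minimax rate of objective-based algorithms up to logarithms (Theorem 2 and Corollary 1). In this class, the factor $d^{1/6}$ is necessary as soon as $N\ge d$. The hard losses are bounded on all of $\mathbb R^d$, and the output is unconstrained.
3. **A lower bound for unrestricted algorithms.** For very large $n$, the factor $d^{2/3}$ is necessary for every private algorithm (Theorem 3).

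We do not determine the minimax rate of unrestricted algorithms.

## 2. Related Works

**DRO.** The scalar dual of penalized DRO is standard [11]. Jin et al. [12] show that stationarity transfers from the dual to the robust objective. We use the form of this transfer given in [1].

**DP Nonconvex Optimization.** The exponent $2/3$ for ERM is due to Arora et al. [2] and Tran and Cutkosky [4]; see also [5]. Our upper bound combines private SPIDER [2, 6] with the warm start of [3], and we claim no novelty for either idea.

**Lower Bounds.** Arora et al. [2] argue informally that methods which privatize each gradient cannot beat the exponent $2/3$. Menart and Nikolov [13] study query complexity with private oracles. Our construction uses a chain in the style of Carmon et al. [10], a fingerprinting argument in the style of [9], Nesterov's smoothed maximum [17], and the counting argument behind mass transport on trees [16]. It was inspired by large-girth graphs that embed coarsely in Hilbert space without being coarsely amenable [15]. Manurangsi [14] uses large girth for a different private problem, facility location.

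## 3. Preliminaries

### 3.1 Differential Privacy

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record.

Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0<\delta<1$. We use two standard facts.

- If $\Phi_S$ has sensitivity $s$, sampling with density proportional to $e^{-\beta\Phi_S}$ against a fixed base measure is $2\beta s$-DP [7].
- Adaptive Gaussian queries with $\ell_2$-sensitivities $s_i$ and coordinate variances $\sigma_i^2$ are jointly $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=\sum_i s_i^2/(2\sigma_i^2)$ [8].

### 3.2 Distributionally Robust Optimization

For $S=(\xi_1,\dots,\xi_n)$, write $\ell_i=\ell(\cdot\,;\xi_i)$. Given $\lambda>0$, the robust objective is

$$\mathcal F_S(x)=\max_{p\in\Delta_n}\Big\{\sum_i p_i\ell_i(x)-\frac\lambda n\sum_i\psi(np_i)\Big\},\qquad x\in\mathbb R^d,$$

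where $\Delta_n$ is the probability simplex. The error of $\mathcal A$ on $S$ is $\mathbb E\|\nabla\mathcal F_S(\mathcal A(S))\|$.

**Assumption 1.** Every loss is $G$-Lipschitz and $L$-smooth, and takes values in $[0,U]$.

**Assumption 2.** The function $\psi$ is proper, closed, convex and nonnegative, with $\psi(1)=0$ and $\psi=+\infty$ on $(-\infty,0)$. Its conjugate $\phi$ is differentiable near $I=[-U/\lambda,U/\lambda]$, $\phi'(0)=1$, and $\phi'$ is $M$-Lipschitz on $I$ for some $M>0$.

These are the assumptions of [1], except that [1] also asks for $C^2$ losses. Our hard losses for KL and ERM are $C^\infty$. ERM is the case $\phi(s)=s$. In lower bounds, a record may be any function satisfying Assumption 1.

For $u\in[0,U]$, let $\Gamma(u)$ be the robust value of the loss vector $(u,0,\dots,0)$. Put

$$\bar\kappa=\phi'(U/\lambda),\qquad \kappa=n\Gamma'(U).$$

Thus $\kappa$ is the relative weight of a lone record with maximal loss, and $1\le\kappa\le\bar\kappa$. For KL divergence, $\bar\kappa=M=e^{U/\lambda}$ and $\kappa=n\bar\kappa/(n-1+\bar\kappa)$.

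**Definition 2.** An algorithm is *objective-based* if $\mathcal A(S)$ and $\mathcal A(S')$ have the same law whenever $\mathcal F_S=\mathcal F_{S'}$.

This class contains the exponential mechanism, output and objective perturbation, full-batch methods of any order applied to $\mathcal F_S$, and their combinations. Only the final output must be private. The class excludes steps that inspect individual records, such as minibatching or active per-record clipping.

We write

$$\mathcal R(N,d)=\min\{(\sqrt d/N)^{2/3},\ d^{2/3}/N\}.$$

The letters $c,C$ denote positive absolute constants.

## 4. DP Warm-Started SPIDER

Extend $\phi$ affinely outside $I$ and define the dual objective

$$\mathcal L_S(x,\eta)=\frac\lambda n\sum_i\phi\Big(\frac{\ell_i(x)-G\eta}\lambda\Big)+G\eta .$$

For KL divergence, we work with $\Phi_S=\mathcal F_S$ and $\bar z=0$. Otherwise we work with $\Phi_S=\mathcal L_S$ and $\bar z=(0,U/G)$.

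A near-minimizer may be arbitrarily far from $\bar z$. However, the warm start only needs to compete with the points that SPIDER can reach from it. A slowly decaying base measure provides this guarantee.

**Algorithm 1** (parameters in Appendix B.1).

1. If $\Delta_1<U$, sample $z_0$ with density proportional to $\exp(-\beta\Phi_S(z)-\|z-\bar z\|/\varrho)$. Otherwise set $z_0=\bar z$.
2. For $t=0,\dots,T-1$:
   - If $n$ divides $t$, set $v_t=\nabla\Phi_S(z_t)+\mathcal N(0,\sigma^2\mathbf I)$.
   - Otherwise, set $v_t=v_{t-1}+\nabla\Phi_S(z_t)-\nabla\Phi_S(z_{t-1})+\mathcal N(0,\sigma^2\mathbf I/n)$.
   - Set $z_{t+1}=z_t-hv_t/\|v_t\|$.
3. Return the $x$-part of a uniformly random element of $z_0,\dots,z_{T-1}$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is $(\varepsilon,\delta)$-DP. With $N=n\varepsilon/\bar\kappa$ and $\widetilde L=L+MG^2/(\bar\kappa\lambda)$, its error is*

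$$\widetilde O\Big((UG\widetilde L)^{1/3}\,\mathcal R(N,d)+G\sqrt d/N\Big).$$

*For KL divergence and for ERM, the algorithm is objective-based.*

**Remark 1.** As in [3], the sampling step is not computationally efficient in general. It is used only to obtain the branch $d^{2/3}/N$.

## 5. Matching Lower Bounds

**Theorem 2.** *There is an absolute constant $d_0$ with the following property. Let $\psi$ satisfy Assumption 2, and suppose that $d\ge d_0$, $n\varepsilon/\kappa\ge\sqrt d$ and $\delta\le1/n$. For every objective-based $(\varepsilon,\delta)$-DP algorithm, there is a dataset satisfying Assumption 1 on which its error is at least*

$$\frac{c\,\min\{G,L,U,\lambda\kappa/M\}}{\log^Cd}\ \mathcal R(n\varepsilon/\kappa,\,d).$$

**Corollary 1.** *Consider KL divergence with $G=L=U=1$ and $0<\lambda\le1$. Let $d\ge d_0$, $\delta\le1/n$ and $N=n\varepsilon e^{-1/\lambda}\ge\sqrt d$. Up to factors polylogarithmic in $n$ and $1/\delta$, the minimax error of objective-based $(\varepsilon,\delta)$-DP algorithms is $\mathcal R(N,d)$. The same holds for ERM with $N=n\varepsilon$.*

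Indeed, these conditions give $1/\lambda\le\log n$, $\kappa\ge\bar\kappa/2$ and $\sqrt d/N\le\mathcal R(N,d)$, so Theorems 1 and 2 match.

**Theorem 3.** *Consider KL divergence with $G=L=U=1$, $0<\lambda\le1$ and $d\ge d_0$. There is $n_0(d,\varepsilon,\lambda)$ such that, for $n\ge n_0$ and $\delta\le\varepsilon/d$, every $(\varepsilon,\delta)$-DP algorithm has worst-case error at least*

$$\frac{c\,\lambda e^{1/\lambda}}{\log^Cd}\cdot\frac{d^{2/3}}{n\varepsilon}.$$

**Remark 2.** Theorem 3 rules out an upper bound $O(d^{a}/(n\varepsilon))$ with $a<2/3$ that is uniform in $n$. Our $n_0$ is at least exponential in $d$. The theorem therefore does not exclude an unrestricted algorithm with error $\sqrt d\,\mathrm{polylog}(n)/(n\varepsilon)$.

**Remark 3 (idea of the proof).** Solving $K$ private estimation tasks in dimension $d$ costs a factor $\sqrt K$ more than solving one. The obstacle is that a single output point has no room for $K$ answers.

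We let the tasks share a $d$-dimensional workspace, and let each leave only $d/K$ coordinates behind. Those coordinates locate a hidden vertex of a regular tree within a finite subtree. Since most edges at a finite subtree lead out of it, even this short answer is incompatible with privacy.

Moving from $d$ coordinates to $d/K$ takes $\log_2K$ halving steps. The main technical step, Lemma 4, implements a step at scale $r$ with sensitivity about $1/r$, whereas the direct construction has sensitivity $1/\sqrt r$. Up to logarithms, the objective has size $K$ and sensitivity $\max\{1/\sqrt{Kd},K/d\}$. The two terms meet at $K=d^{1/3}$, which produces the transition in $\mathcal R$.

## 6. Conclusion

For KL-penalized DRO with bounded nonconvex losses, objective-based private algorithms have effective sample size $ne^{-U/\lambda}$. Their optimal error changes from $(\sqrt d/N)^{2/3}$ to $d^{2/3}/N$ at $N=d$. Any further polynomial improvement must distinguish between datasets that have the same objective.

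---

# Supplementary Material

## A. Lemmas

### A.1 Sensitivity of the working objective

**Lemma 1.** *Put $B_0=\bar\kappa U$, $B_1=8\bar\kappa G$ and $B_2=20\bar\kappa\widetilde L$.*

1. *$\Phi_S$ is nonnegative, $B_1$-Lipschitz and $B_2$-smooth, and $\Phi_S(\bar z)\le U$.*
2. *For neighbors $S,S'$, the function $n(\Phi_S-\Phi_{S'})$ is bounded by $B_0$, $B_1$-Lipschitz and $B_2$-smooth.*
3. *If $x$ is the $x$-part of $z$, then $\|\nabla\mathcal F_S(x)\|\le\sqrt2\|\nabla\Phi_S(z)\|$.*

*Proof.* Let $a_i(\eta)=\phi'((\ell_i(x)-G\eta)/\lambda)\in[0,\bar\kappa]$. By duality (see [1, Proposition 1] and its proof), some $\eta^*\in[0,U/G]$ has $\sum_ia_i(\eta^*)=n$, and

$$\mathcal F_S(x)=\min_\eta\mathcal L_S(x,\eta),\qquad\nabla\mathcal F_S(x)=\frac1n\sum_ia_i(\eta^*)\nabla\ell_i(x).$$

All $a_i$ are nonincreasing on $\mathbb R$. Hence

$$\|\nabla_x\mathcal L_S-\nabla\mathcal F_S\|\le\frac Gn\sum_i|a_i(\eta)-a_i(\eta^*)|=|\partial_\eta\mathcal L_S|,$$

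which proves part 3.

The function $\mathcal L_S$ is an average of $n$ summands with gradients $(a_i\nabla\ell_i,G(1-a_i))$. These gradients have norm at most $\sqrt2\bar\kappa G$ and are $(\bar\kappa L+2MG^2/\lambda)$-Lipschitz. Two summands differ by at most $\bar\kappa U$. Also $\phi(s)\ge s$ everywhere, and $\phi(s)\le0$ for $s\le0$. This proves parts 1 and 2 for $\mathcal L_S$. Minimizing over $\eta$ gives their value bounds for $\mathcal F_S$.

For KL, any function $\lambda\log\sum_je^{\ell_j/\lambda}$ is $G$-Lipschitz and $(L+G^2/\lambda)$-smooth. Let $\mathcal G$ be this function with record $i$ omitted, and put $u=(\ell_i-\mathcal G)/\lambda$. Then

$$\mathcal F_S=\mathcal G-\lambda\log n+\lambda\log(1+e^u),\qquad e^u\le2\bar\kappa/n.$$

The last term has gradient norm at most $2Ge^u$ and Hessian norm at most $(2L+5G^2/\lambda)e^u$. Part 2 follows. ∎

### A.2 Conditions and notation for the lower bound

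For a function with Lipschitz gradient and an open set $O$, put

$$\|f\|_O=\operatorname*{ess\,sup}_O\big(|f|+\|\nabla f\|+\|\nabla^2f\|_{\rm op}\big).$$

Write $\|f\|_*$ when $O$ is the whole space. We have $\|fg\|_O\le2\|f\|_O\|g\|_O$.

We also use the chain rule in the following form. Let $f,f'$ have at most four components, each of norm at most $B\ge1$. Let the derivatives of $\Sigma$ of orders zero to three be bounded by $B$ on a convex set containing both ranges. Then

$$\|\Sigma(f)\|_O\le CB^3,\qquad\|\Sigma(f)-\Sigma(f')\|_O\le CB^3\max_i\|f_i-f_i'\|_O.\tag{1}$$

Two functions are *$\zeta$-close* if their values and gradients differ by at most $\zeta$ everywhere. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$.

Let $K=2^J$ with $J\ge20$. Choose, in this order,

$$\beta_*=C_1J,\qquad R=C_2J,\qquad\zeta=c_3/J,\qquad\theta=c_4\zeta/R^2,\qquad\omega=\theta^{40}.$$

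Here $C_1,C_2$ are sufficiently large absolute constants and $c_3,c_4$ are sufficiently small ones. The symbol $\mathrm{poly}$ denotes a quantity bounded by $J^C$.

### A.3 Bounded registers

A bounded function cannot have a confining quadratic term, and its maxima and saddles must also be hard to find. We therefore use periodic coordinates.

Fix smooth $8$-periodic functions $p,\mu^+,\mu^-$ with the following properties:

- On $[-1,1]$, $p'(z)=\mu^+(z)=z$ and $\mu^-(z)=0$.
- On $[3,5]$, $p'(z)=\mu^-(z)=4-z$ and $\mu^+(z)=0$.
- On the rest of the period, $|p'|\ge1$.
- Everywhere, $|\mu^\pm|\le2$ and $|(\mu^\pm)'|\le2$.

A *register* is a variable $z\in\mathbb R^m$. With $\varsigma=R/\sqrt m$, define

$$P(z)=\varsigma^2\sum_ip(z_i/\varsigma),\qquad u^\pm(z)_i=\varsigma\mu^\pm(z_i/\varsigma).$$

Then $\|P\|_*\le CR^2$, $\|u^\pm\|\le2R$ and $\|Du^\pm\|\le2$. For any vector $V$,

$$\|\langle u^\pm,V\rangle\|_*\le CR\sqrt m\,\|V\|_\infty.\tag{2}$$

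The *scores* of the register against a target $X\in\mathbb R^m$ are $a=\langle u^+,X\rangle$ and $b=\langle u^-,X\rangle$.

Fix a smooth nondecreasing map $a\mapsto\bar a\in[-2,2]$. It is the identity on $[-1,1]$, has slope at most one, and has compactly supported derivative. Fix also a smooth nondecreasing $\Upsilon$ that vanishes on $(-\infty,1/8]$ and has $\Upsilon,\Upsilon'\ge1$ on $[1/4,2]$. Define

$$Q=\bar a-\bar b,\qquad W=\Upsilon(\bar a)(3-\bar b)-\Upsilon(\bar b)(3-\bar a),\qquad\nu=\chi(4(\bar a+\bar b)-2).$$

Both $W$ and $\nu$ vanish when $\max(a,b)\le1/8$. We regard $\nu=1$ as saying that the register has found its target.

**Lemma 2.** *Suppose $\sqrt m\|X\|_\infty\le\sqrt2$ and $\|X\|^2\ge0.99$. Let $\gamma_1\in[0,1]$ and $1+8|\gamma_3|\le\gamma_2\le\beta_*$. At any point where*

$$\|\nabla P-\gamma_1\nabla Q-\gamma_2\nabla W-\gamma_3\nabla\nu\|\le1/100,$$

*we have $\nu\in\{0,1\}$. If $\gamma_1=1$, then $\nu=1$. If $\nu=1$, then $a+b\ge3/4$.*

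*Proof.* Let $h=\gamma_1Q+\gamma_2W+\gamma_3\nu$. Both $\partial_{\bar a}W$ and $-\partial_{\bar b}W$ are nonnegative, and both are at least one when $\bar a+\bar b\ge1/2$. The partial derivatives of $\nu$ are at most $8$ and vanish when $\bar a+\bar b\le1/2$. So $\partial_{\bar a}h$ and $-\partial_{\bar b}h$ are nonnegative, and both are at least one if

$$\gamma_1=1\quad\text{or}\quad\bar a+\bar b\ge1/2.\tag{3}$$

Put $f^+=\partial_ah$ and $f^-=-\partial_bh$. Then $0\le f^\pm\le C\beta_*\le R/12$. The vector in the hypothesis is $e=\nabla P-f^+\nabla a+f^-\nabla b$. There are three cases for $z_i/\varsigma$ modulo $8$:

- In $[-1,1]$, we have $e_i=u_i^+-f^+X_i$ and $u_i^-=0$.
- In $[3,5]$, we have $e_i=u_i^--f^-X_i$ and $u_i^+=0$.
- Otherwise $|e_i|\ge\varsigma/2$, because $|f^\pm X_i|\le\varsigma/8$.

Let $I^-$ contain the indices in the second case, and let $I^+$ be its complement. In every case, $|u_i^\pm-f^\pm X_i\mathbf 1_{i\in I^\pm}|\le4.25|e_i|$. With $q^\pm=\sum_{i\in I^\pm}X_i^2$, we obtain

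$$|a-q^+f^+|\le0.07,\qquad|b-q^-f^-|\le0.07 .$$

In particular $a,b\ge-0.07$, so $a\ge\bar a$ and $b\ge\bar b$.

Suppose (3) holds. If $\max(a,b)\ge1$, then $\bar a+\bar b\ge0.93$. Otherwise $f^\pm\ge1$, and $\bar a+\bar b\ge0.99-0.14$. In both cases $\nu=1$ and $a+b\ge3/4$. If (3) fails, then $\nu=0$. ∎

### A.4 Random fields on a tree

Let $\mathbb T$ be the infinite $16$-regular tree, and write $\mathbb B(o,s)$ for its balls. For $r\ge\omega^{-2}$, put $m=\lceil64r/\omega^3\rceil$ and $q_r=\lfloor\sqrt r\rfloor$.

Choose an angle at one vertex uniformly from the multiples of $2\pi/q_r$ modulo $2\pi$. Across each edge, independently, add $\pm2\pi/q_r$ with probability $p_0/2$ each and add zero otherwise. Here

$$p_0=\frac{1-e^{-1/r}}{1-\cos(2\pi/q_r)}\le1.$$

Take $m$ independent copies $\Theta_{v,i}$ of this process, and set $X_v=\sqrt{2/m}\,(\cos\Theta_{v,i})_{i\le m}$. We call $X$ a *field of scale $r$*. Its law is invariant under all automorphisms of $\mathbb T$. We have $\mathbb E\langle X_v,X_{v'}\rangle=e^{-\mathrm{dist}(v,v')/r}$ and

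$$\sqrt m\|X_v\|_\infty\le\sqrt2,\qquad\sqrt m\|X_v-X_{v'}\|_\infty\le12/\sqrt r\quad\text{for adjacent }v,v'.\tag{4}$$

Call the field *regular at $o$* if $|\langle X_v,X_{v'}\rangle-e^{-\mathrm{dist}(v,v')/r}|\le\omega$ for all $v,v'\in\mathbb B(o,r/\omega)$.

**Lemma 3.** *The field is regular at $o$ with probability at least $1-e^{-r/\omega}$. If it is regular at $o$ and $\|u\|\le4R$, then $o$ lies in no infinite component of $\{v:\langle u,X_v\rangle\ge3/4\}$.*

*Proof.* By Hoeffding's inequality and a union bound, the failure probability is at most $2\cdot17^{2r/\omega}e^{-m\omega^2/8}\le e^{-r/\omega}$.

An infinite component containing $o$ would contain a path of $\lfloor r/\omega\rfloor$ vertices starting at $o$. The average of $X$ along this path has squared norm at most $(1+2r)/\lfloor r/\omega\rfloor+\omega\le5\omega$. This would give $3/4\le4R\sqrt{5\omega}$, which is false. ∎

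### A.5 Stable approximation of the scores

Let $X,X'$ have scales $r,r/2$. Put $Y_v=(X_v,X_v')$ and $\mathsf D=\mathrm{diag}(\mathbf I,2\mathbf I)$. Everything in this subsection also holds with the second block omitted.

Call a vector *flat* if its entries in each block of dimension $m$ are at most $3/\sqrt m$ in absolute value. Call a smooth map $x(\cdot)$ into the open unit ball *admissible* if $\|Dx\|\le C$ and $\|\langle x(\cdot),V\rangle\|_*\le C$ for all flat $V$.

**Lemma 4.** *For each vertex $o$ at which both fields are regular, there is a function $S_o$ on the open unit ball. It depends only on the labeled rooted ball $(Y_v)_{v\in\mathbb B(o,r)}$ up to isomorphism, and it has the following properties.*

1. *$S_o$ is $C\theta$-close to $x\mapsto\langle x,Y_o\rangle$.*
2. *For admissible $x(\cdot)$, $\|S_o\circ x\|_*\le\mathrm{poly}$.*
3. *Suppose the fields are also regular at a neighbor $o'$. For admissible $x(\cdot)$ and $O=\{z:\langle x(z),\mathsf DY_o\rangle>\theta\}$,*
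$$\|S_o\circ x-S_{o'}\circ x\|_O\le\mathrm{poly}/r.$$

*Proof.* Put $s=\lfloor\theta^{10}r\rfloor$, $s_0=\lfloor\omega r\rfloor$ and $\tau=\theta^{11}/10$. Write $|v|=\mathrm{dist}(o,v)$. Regularity gives

$$\|Y_v-Y_o\|\le C\theta^5\ \ (|v|\le s+1),\qquad\|Y_v-Y_o\|\le C\theta^{20}\ \ (|v|\le s_0).\tag{5}$$

**Smoothed maxima.** For a finite set $\mathcal V$ of flat vectors of norm at most $4$, let

$$\operatorname{smax}_{\mathcal V}(x)=\max_{V\in\operatorname{conv}\mathcal V}\Big\{\langle x,V\rangle-\frac\tau{64}\|V\|^2\Big\}.$$

This lies between $\max_{V\in\mathcal V}\langle x,V\rangle-\tau$ and $\max_{V\in\mathcal V}\langle x,V\rangle$. Its gradient is the maximizer $V^*$, which is the projection of $32x/\tau$ onto $\operatorname{conv}\mathcal V$. The gradient is therefore flat and $(32/\tau)$-Lipschitz. So $\|\operatorname{smax}_{\mathcal V}\circ\,x\|_*\le C/\tau$ for admissible maps.

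The point $V^*$ is a convex combination of elements of $\mathcal V$ that maximize $\langle x-\tau V^*/32,\cdot\rangle$. Consequently, deleting elements whose inner product with $x$ is more than $\tau$ below the maximum does not change the value.

**Few vertices are active.** For $1\le|v|\le s_0$ and a descendant $v'$ of $v$ at distance $j\le s$, put

$$I_{vv'}=Y_{v'}-e^{-j\mathsf D/r}Y_v.$$

Let $M_v$ be the smoothed maximum of these vectors over $v'$, and let $\alpha_v=\chi(M_v/\tau-1)^4$. The function $\alpha_v$ depends on $o$ only through the directed edge entering $v$. Call $v$ *active* at $x$ if $M_v(x)\ge\tau$. Otherwise $\alpha_v$ vanishes near $x$.

Regularity gives $\|I_{vv'}\|^2\le6s/r+8\omega\le7\theta^{10}$. If $v_1\ne v_2$ have the same depth, the path from $v_1'$ to $v_2'$ passes through $v_1$ and $v_2$. The four expected inner products in each block then cancel, so

$$|\langle I_{v_1v_1'},I_{v_2v_2'}\rangle|\le8\omega.$$

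Suppose $k$ vertices of one depth are active. For each, choose a vector $I_{vv'}$ with $\langle x,I_{vv'}\rangle\ge\tau$. Summing these vectors gives $k^2\tau^2\le7k\theta^{10}+8\omega k^2$. Therefore

$$\text{at most }1400\,\theta^{-12}\text{ vertices of each depth are active.}\tag{6}$$

We also have $\|\nabla\alpha_v\|\le C\theta^{-6}\alpha_v^{3/4}$.

**Definition.** Set

$$\mathsf A_o=\frac1{s_0}\sum_{1\le|v|\le s_0}\alpha_v,\qquad\mathsf T_o=\frac1{s_0}\sum_{1\le|v|\le s_0}\alpha_v\langle x,Y_v\rangle,\qquad\mathsf M_o=\operatorname{smax}_{\{Y_v:|v|\le s\}}.$$

Let $S_o=\Sigma(\mathsf A_o,\mathsf T_o,\mathsf M_o)$, where

$$\Sigma(\mathsf A,\mathsf T,\mathsf M)=\big(1-\chi(4\mathsf A-1)\big)\mathsf M+\chi(4\mathsf A-1)\,\mathsf T/\mathsf A .$$

The last term is zero when $\mathsf A\le1/4$. Part 2 follows from (1) and (6).

**Consequence of low activity.** Suppose $\mathsf A_o(x)<1$ and $s_0\le|v'|\le s+1$. Some ancestor $v$ of $v'$ with $1\le|v|\le s_0$ has $\alpha_v<1$. Hence $\langle x,I_{vv'}\rangle<3\tau$. Expanding the exponential and using (5), we get

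$$\langle x,Y_{v'}\rangle\le\langle x,Y_o\rangle-\frac{|v'|}r\langle x,\mathsf DY_o\rangle+3\tau+C\theta^{20}.\tag{7}$$

**Proof of part 1.** By (5), $\mathsf M_o$ is $C\theta^5$-close to $\langle x,Y_o\rangle$. Where $\mathsf A_o\ge1/4$, the ratio $\mathsf T_o/\mathsf A_o$ is within $C\theta^{20}$ of $\langle x,Y_o\rangle$. Its gradient is

$$\frac1{s_0\mathsf A_o}\sum_v\Big[\alpha_vY_v+\big(\langle x,Y_v\rangle-\mathsf T_o/\mathsf A_o\big)\nabla\alpha_v\Big].$$

By (5) and (6), this is within $C\theta^{20}\theta^{-12}\theta^{-6}=C\theta^2$ of $Y_o$.

The remaining term of $\nabla S_o$ is $4\chi'(4\mathsf A_o-1)(\mathsf T_o/\mathsf A_o-\mathsf M_o)\nabla\mathsf A_o$. It is supported where $1/4\le\mathsf A_o\le1/2$. There, (5) and (7) give $|\mathsf T_o/\mathsf A_o-\mathsf M_o|\le C\theta^{10}$. Hölder's inequality and (6) give

$$\|\nabla\mathsf A_o\|\le C\theta^{-6}(\theta^{-12})^{1/4}\mathsf A_o^{3/4}\le C\theta^{-9}.$$

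So this term has norm at most $C\theta$.

**Proof of part 3.** View the sums defining $\mathsf A$ and $\mathsf T$ as sums over directed edges. The sums for $o$ and $o'$ have the same terms, with two exceptions: the two orientations of the edge $oo'$, and edges in the last layer of either sum. By (6), at most $C\theta^{-12}$ exceptional terms are active at any point. Thus $\mathsf A_o-\mathsf A_{o'}$ and $\mathsf T_o-\mathsf T_{o'}$, composed with $x(\cdot)$, have $\|\cdot\|_*$ at most $\mathrm{poly}/s_0\le\mathrm{poly}/r$.

Now suppose $\langle x,\mathsf DY_o\rangle>\theta$ and $\mathsf A_o(x)<1$. Every $v'\in\mathbb B(o,s)\triangle\mathbb B(o',s)$ has $|v'|\in\{s,s+1\}$. By (7),

$$\langle x,Y_{v'}\rangle\le\langle x,Y_o\rangle-5\tau+3\tau+C\theta^{20}<\langle x,Y_o\rangle-\tau.$$

Both balls contain $o$, so the deletion property gives $\mathsf M_o(x)=\mathsf M_{o'}(x)$. If instead $\mathsf A_o(x)\ge1$, then $\Sigma$ does not depend on its third argument. In both cases $S_o=\Sigma(\mathsf A_o,\mathsf T_o,\mathsf M_{o'})$ at $x$. Applying (1) on $O$ proves part 3. ∎

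**Lemma 5.** *Let $h(a,b,a',b')$ be a fixed smooth function with bounded derivatives of orders zero to three, and suppose it vanishes when $\max(a,b)\le1/8$. Let $h_o$ be its value on the scores of two registers against $X_o$ and $X_o'$. For fields regular at $o$, there is a function $[h]_o$ that is $\zeta$-close to $h_o$ and has $\|[h]_o\|_*\le\mathrm{poly}$. If the fields are also regular at a neighbor $o'$, then*

$$\|[h]_o-[h]_{o'}\|_*\le\mathrm{poly}/r.$$

*The function $[h]_o$ depends on the fields only through $S_o$.*

*Proof.* Write $h=\chi(16a-1)h+(1-\chi(16a-1))h$. The first part vanishes for $a\le1/16$, and the second vanishes for $b\le1/16$. By symmetry, we may assume that $h$ vanishes for $a\le1/16$.

Let $u^\pm$ and $u'^\pm$ be the features of the two registers, and put $\epsilon_0=1/(400R)$. Define

$$x_0=\frac{(u^+,0)}{5R},\quad x_1=\frac{(u^++\epsilon_0u^-,0)}{5R},\quad x_2=\frac{(u^+,\epsilon_0u'^+)}{5R},\quad x_3=\frac{(u^+,\epsilon_0u'^-)}{5R}.$$

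These maps are admissible by (2). To define $[h]_o$, replace $a$ by $5RS_o(x_0)$. Replace $b,a',b'$ by $5R(S_o(x_i)-S_o(x_0))/\epsilon_0$ for $i=1,2,3$, respectively. Each replacement is $CR^2\theta$-close to the true score, and the true scores have gradient norm at most $C$. This gives $\zeta$-closeness. The norm bound follows from (1).

Let $a$ denote the true score against $X_o$. By (4), the score against $X_{o'}$ differs from $a$ by at most $24R/\sqrt r$. So both $[h]_o$ and $[h]_{o'}$ vanish on $\{a<1/32\}$. On $\{a>1/40\}$, every $i$ satisfies

$$\langle x_i,\mathsf DY_o\rangle\ge\frac{1/40-6R\epsilon_0}{5R}>\theta .$$

There, Lemma 4(3) and (1) apply. These two open sets cover the space. ∎

### A.6 Sharing a workspace

**Lemma 6.** *Let $\varphi_1,\dots,\varphi_K$ depend on disjoint sets of variables, with $\|\varphi_t\|_*\le B$ and $B\ge1$. Put $g_t=\sin^2\varphi_t$ and $\pi_t=(1-g_t)\prod_{t'<t}g_{t'}$. For any functions $\Psi_t$,*

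$$\Big\|\sum_t\pi_t\Psi_t\Big\|_*\le CB^2\max_t\|\Psi_t\|_*.$$

*Proof.* Consider the unit vector $\mathbf v=\bigotimes_t(\cos\varphi_t,\sin\varphi_t)$, indexed by binary strings. Then $\pi_t$ is the sum of $\mathbf v_\iota^2$ over the strings $\iota$ whose first zero is at position $t$.

Along a line of unit speed, disjointness gives $\sum_t\dot\varphi_t^2\le B^2$ and $\sum_t|\ddot\varphi_t|\le B$. The vectors obtained by differentiating distinct subsets of the factors of $\mathbf v$, once each with respect to their angles, are orthonormal. Hence $\|\dot{\mathbf v}\|\le B$ and $\|\ddot{\mathbf v}\|\le3B^2+B$. By Cauchy–Schwarz, $\sum_t(|\pi_t|+|\dot\pi_t|+|\ddot\pi_t|)\le CB^2$. The product rule finishes the proof. ∎

## B. Omitted Proofs

### B.1 Proof of Theorem 1

**Parameter settings.** Put

$$A=\frac{\sqrt{(d+1)\log(e/\delta)}}{n\varepsilon},\qquad E(y)=\Big\lceil\Big(\frac{yB_2}{B_1^2A}\Big)^{2/3}\Big\rceil,\qquad\varrho=\frac{E(U)B_1}{B_2},\qquad\beta=\frac{n\varepsilon}{4B_0},$$

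$$\Delta_1=\frac{2+2(d+1)\log\big(2n(1+\beta B_1\varrho)\big)}\beta,\qquad\Delta=\min\{U,\Delta_1\}.$$

With $E=E(\Delta)$, set

$$T=En,\qquad h=\frac{B_1}{nB_2},\qquad\sigma=\frac{8B_1\sqrt{E\log(e/\delta)}}{n\varepsilon}.$$

We show that the error is at most

$$36\big((\Delta B_1B_2)^{1/3}A^{2/3}+B_1A\big).\tag{8}$$

Since $\Delta=\widetilde O(U\min\{1,d/N\})$, this implies the theorem.

**Privacy Proof.** By Lemma 1, the warm start is $\varepsilon/2$-DP. There are $E$ gradient queries of sensitivity $B_1/n$, and at most $En$ difference queries of sensitivity $B_2h/n=B_1/n^2$. Their total is

$$\rho\le\frac{EB_1^2}{n^2\sigma^2}=\frac{\varepsilon^2}{64\log(e/\delta)}.$$

They are therefore jointly $(\varepsilon/2,\delta)$-DP.

**Utility Proof.** We first show that $\mathbb E[\Phi_S(z_0)-\Phi_S(z_T)]\le\Delta$. This is immediate if the warm start is skipped. Otherwise, put $V(z)=\beta\Phi_S(z)+\|z-\bar z\|/\varrho$ and $V^*=\min V\le n$. Then

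$$e^{-(V-V^*)/2}\le e^{-(\|z-\bar z\|/\varrho-n)_+/2}\le e^{1/2}e^{-\|z-\bar z\|/(2n\varrho)}.$$

Also $V$ is $(\beta B_1+1/\varrho)$-Lipschitz. By Jensen's inequality and scaling of the two integrals,

$$\mathbb EV(z_0)-V^*\le2\log\frac{\int e^{-(V-V^*)/2}}{\int e^{-(V-V^*)}}\le1+2(d+1)\log\big(2n(1+\beta B_1\varrho)\big).$$

Since $\|z_T-z_0\|\le Th\le\varrho$, we have $\beta(\Phi_S(z_0)-\Phi_S(z_T))\le V(z_0)-V^*+1$. This proves the claim.

The error $e_t=v_t-\nabla\Phi_S(z_t)$ is the sum of the noises added since the last refresh. So $\mathbb E\|e_t\|\le\sqrt{2(d+1)}\,\sigma\le12\sqrt EB_1A$. Smoothness gives

$$\Phi_S(z_{t+1})\le\Phi_S(z_t)-h\|\nabla\Phi_S(z_t)\|+2h\|e_t\|+B_2h^2/2.$$

Summing over $t$, we obtain

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi_S(z_t)\|\le\frac{\Delta B_2}{EB_1}+24\sqrt EB_1A+\frac{B_1}{2n}.$$

The choice of $E$ and Lemma 1(3) give (8). For KL, $\Phi_S=\mathcal F_S$. For ERM, $\Phi_S(x,\eta)=\mathcal F_S(x)$. So the algorithm is objective-based in both cases. ∎

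### B.2 The hard family

Both lower bounds follow from the next statement.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $K=2^J$, $J\ge20$, $D\ge K^3$, $\Lambda=J^{C_0}$ and $d\ge\Lambda D$. There is a finite family $\mathcal H$ of $C^\infty$ functions on $\mathbb R^d$, each with $\|H\|_*\le\Lambda K$, for which the following holds. Suppose a randomized map $\mathcal M:\mathcal H\to\mathbb R^d$ satisfies*

$$\mathbb P(\mathcal M(H)\in E)\le e\,\mathbb P(\mathcal M(H')\in E)+K^{-1/2}\tag{9}$$

*for all events $E$ whenever $\|H-H'\|_*\le\Lambda/\sqrt{KD}$. Then some $H\in\mathcal H$ has $\mathbb E\|\nabla H(\mathcal M(H))\|\ge1/2400$.*

*Proof.* **Step 1: construction.** For each task $t\in\{1,\dots,K\}$ and level $l\in\{0,\dots,J\}$, take an independent field $X^{t,l}$ of scale $r_l=2^{-l}D\omega^{-2}$. Let $m_l$ be its dimension.

The variables are shared registers $w_l\in\mathbb R^{m_l}$ for $l<J$, and one register $y_t\in\mathbb R^{m_J}$ for each task. Task $t$ uses $w_0,\dots,w_{J-1},y_t$ as its levels $0,\dots,J$. The total dimension is $\sum_{l<J}m_l+Km_J\le\mathrm{poly}\cdot D$. Any remaining coordinates of $\mathbb R^d$ are unused.

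Put $k=\lfloor\sqrt K/1000\rfloor\ge1$. The *state* of task $t$ is a triple $(o_t,o_t',j_t)$, where $o_t,o_t'$ are adjacent vertices and $j_t\in\mathbb Z_{4k}$. Write $|j_t|\le2k$ for the cyclic distance from zero, and put

$$\widehat X_t=X^{t,0}_{o_t}+\frac{|j_t|}{4k}\big(X^{t,0}_{o_t'}-X^{t,0}_{o_t}\big).$$

Let $Q_{t,l},W_{t,l},\nu_{t,l}$ be the functions of Appendix A.3 for the register at level $l$ and the target $X^{t,l}_{o_t}$. Let $\widehat Q_t$ be $Q$ for the register $w_0$ and the target $\widehat X_t$.

If some field is not regular at its task's vertex $o_t$, set $H=0$. Otherwise, use Lemma 5 to define

$$\Psi_t=\widehat Q_t+\sum_{l<J}\big[33W_{t,l}+\nu_{t,l}Q_{t,l+1}\big]_{o_t},\qquad\varphi_t=\frac\pi2\,\chi\Big(2[\nu_{t,J}]_{o_t}-\frac12\Big).$$

With $g_t$ and $\pi_t$ as in Lemma 6, set

$$H=\sum_{l<J}P(w_l)+\sum_tP(y_t)-\sum_t\pi_t\Psi_t-\beta_*\sum_t[W_{t,J}]_{o_t}.$$

Lemmas 5 and 6 give $\|H\|_*\le\mathrm{poly}\cdot K$. Only finitely many functions arise, because $H$ depends on finitely many field entries and each entry takes finitely many values.

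Let $\mathcal H$ consist of their convolutions with one smooth probability kernel supported in the ball of radius $1/(400\Lambda K)$. Convolution changes gradients by at most $1/400$. It does not increase $\|\cdot\|_*$ of functions or of their differences. Below, $\mathcal M(H)$ means $\mathcal M$ applied to the smoothed function.

**Step 2: every stationary point solves every task.** Suppose the fields are regular and $\|\nabla H\|\le1/200$ at some point. We claim that, at this point,

$$\big\langle u^+(y_t)+u^-(y_t),X^{t,J}_{o_t}\big\rangle\ge3/4\qquad\text{for all }t.\tag{10}$$

By (4) and Lemma 5, $\Psi_t$ is $(J+1)\zeta$-close to

$$Q_{t,0}+\sum_{l<J}\big(33W_{t,l}+\nu_{t,l}Q_{t,l+1}\big).$$

In particular $|\Psi_t|\le CJ$. Therefore

$$\nabla_{y_t}H=\nabla P-\pi_t\nabla_{y_t}\Psi_t-\beta_*\nabla[W_{t,J}]_{o_t}-\gamma\nabla[\nu_{t,J}]_{o_t}$$

for a number $\gamma$ with $|\gamma|\le CJ$, where $C$ does not depend on $C_1$. Our choice of $C_1$ ensures $\beta_*\ge1+8|\gamma|$.

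Replacing the approximations by the exact functions changes this vector by at most $(J+1+\beta_*+|\gamma|)\zeta\le1/200$. Lemma 2 then applies with $\gamma_1=\pi_t\nu_{t,J-1}$, and gives $\nu_{t,J}\in\{0,1\}$. Since $\zeta<1/4$, it follows that $g_t=\nu_{t,J}$ exactly.

Suppose some $\nu_{t,J}$ is zero, and take the first such $t$. Then $\pi_t=1$ and all other weights vanish. The weights do not depend on the shared registers. Apply Lemma 2 successively to $w_0,\dots,w_{J-1}$, with $\gamma_2=33$ and $\gamma_3=Q_{t,l+1}\in[-4,4]$. The coefficient $\gamma_1$ equals $1$ at level zero and $\nu_{t,l-1}$ at level $l\ge1$. By induction, $\nu_{t,l}=1$ for all $l<J$.

The application to $y_t$ now has $\gamma_1=1$, so $\nu_{t,J}=1$, a contradiction. Thus every $\nu_{t,J}$ equals one, and Lemma 2 gives (10).

**Step 3: two small perturbations.** Fix an edge $oo'$. Let $\mathcal G$ be the event that all fields are regular at both endpoints. By Lemma 3,

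$$\mathbb P(\mathcal G^c)\le2K(J+1)e^{-r_J/\omega}\le10^{-3}.$$

Suppose $\mathcal G$ holds and all tasks use this edge. Each of the following moves changes $H$ by at most $\mathrm{poly}/\sqrt{KD}$ in $\|\cdot\|_*$.

*(a) Change every $j_t$ by $\pm1$ simultaneously.* Only the functions $\widehat Q_t$ change. By (1), (2) and (4), each changes by at most $\mathrm{poly}/(k\sqrt{r_0})$. Lemma 6 gives the claim.

*(b) Change one task from $(o,o',2k)$ to $(o',o,2k)$.* The vector $\widehat X_t$ is unchanged. By Lemma 5 and (1), each of $\Psi_t$, $g_t$ and $[W_{t,J}]$ changes by at most $\mathrm{poly}/r_J$. The sum $\sum_{t'}\pi_{t'}\Psi_{t'}$ is affine in $g_t$. Its coefficient has norm at most $\mathrm{poly}$, by Lemma 6 with $\varphi_t$ fixed at $0$ and at $\pi/2$. Finally, $r_J\ge D/K\ge\sqrt{KD}$ because $D\ge K^3$.

Choose $C_0$ so that $\Lambda$ dominates all the factors $\mathrm{poly}$ above. Then (9) applies to both moves.

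**Step 4: fingerprinting.** Fix fields in $\mathcal G$. Give task $t$ the state $(o,o',j_t)$, and call the resulting function $H_j$. Let $j$ be uniform on $\mathbb Z_{4k}^K$. For measurable functions $f_t:\mathbb R^d\to[-1,1]$, put

$$\bar f_t(i)=\mathbb E[f_t(\mathcal M(H_j))\mid j_t=i].$$

We claim that

$$\Big|\frac1K\sum_t\big(\bar f_t(2k)-\bar f_t(0)\big)\Big|\le0.024.\tag{11}$$

Take independent uniform signs $\sigma_t$, and set

$$Z(z)=\sum_t\sigma_t\,\mathbf 1\big[j_t\in\{1,3,\dots,2k-1\}\big]\,f_t(z).$$

The uniform law on $\mathbb Z_{4k}$ is shift invariant, so telescoping gives

$$\mathbb EZ(\mathcal M(H_{j+\sigma}))=\frac1{8k}\sum_t\big(\bar f_t(2k)-\bar f_t(0)\big).$$

By (9) for move (a), the left side is at most $e\,\mathbb E[Z(\mathcal M(H_j))_+]+\sqrt K$. The signs are independent of $(j,\mathcal M(H_j))$, so this is at most $(e/2+1)\sqrt K\le3\sqrt K$. The same argument applies to $-f_t$. Since $24k/\sqrt K\le0.024$, (11) follows.

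**Step 5: the tree.** An output determines the vertex set

$$\mathcal U_t=\{v:\langle u^+(y_t)+u^-(y_t),X^{t,J}_v\rangle\ge3/4\}.$$

For adjacent $v,v'$, consider the union of the components of $\mathcal U_t$ that meet $\{v,v'\}$. Let $E_t(v,v')$ be the event that this union is finite and nonempty, and that at least half of its vertices are closer to $v'$ than to $v$.

Now draw the fields, $j$ and the output at random. Define

$$p^{\to}(i)=\frac1K\sum_t\mathbb P(E_t(o,o')\mid j_t=i),\qquad p^{\leftarrow}(i)=\frac1K\sum_t\mathbb P(E_t(o',o)\mid j_t=i).$$

Call the outcome a *failure* if $\mathcal G$ fails or the output has $\|\nabla H_j\|>1/200$. Let $f$ be the average over $t$ of the failure probability given $j_t=0$.

If there is no failure, then $o\in\mathcal U_t$ by (10), and its component is finite by Lemma 3. At most one of the $16$ neighbors $v$ of $o$ then satisfies $E_t(o,v)$. Every other neighbor satisfies $E_t(v,o)$.

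When $j_t=0$, applying an automorphism that fixes $o$ to the fields of task $t$ preserves both their law and $H_j$. The probabilities of these events are therefore the same for all $16$ neighbors. Hence

$$p^\to(0)\le\frac1{16}+f,\qquad p^\leftarrow(0)\ge\frac{15}{16}-f.$$

Apply (11) conditionally on the fields, with $f_t$ the indicator of the relevant event. Each of $p^\to$ and $p^\leftarrow$ changes by at most $0.025$ between $0$ and $2k$.

At $j_t=2k$, apply (9) for move (b) to the event $E_t(o',o)$. After the move, this event has probability $\mathbb P(E_t(o,o')\mid j_t=2k)$. To see this, apply an automorphism exchanging $o$ and $o'$ to the fields of task $t$. Consequently,

$$p^\leftarrow(2k)\le e\,p^\to(2k)+K^{-1/2}+\mathbb P(\mathcal G^c)\le e\,p^\to(2k)+0.002.$$

Combining these bounds gives

$$\frac{15}{16}-f-0.025\le e\Big(\frac1{16}+f+0.025\Big)+0.002.$$

Thus $f\ge0.18$. So for some $H$, the output has $\|\nabla H\|>1/200$ with probability at least $1/6$. At those outputs, the smoothed function has gradient norm at least $1/400$. ∎

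### B.3 Proof of Theorem 2

**Realizing a perturbation with one record.** By duality, $n\Gamma'(u)=\phi'((u-\eta)/\lambda)$, where $\eta\in[0,u]$ solves

$$\phi'((u-\eta)/\lambda)+(n-1)\phi'(-\eta/\lambda)=n.$$

The solution can be chosen nondecreasing in $u$, and $\Gamma$ is convex. So $n\Gamma'$ is nondecreasing and $(M/\lambda)$-Lipschitz. Put

$$U_0=\min\Big\{\frac U4,\frac{\lambda\kappa}{8M}\Big\},\qquad u_*=U-2U_0,\qquad c_*=\frac14\min\{U_0,G,L\}.$$

On $[u_*-U_0,u_*+U_0]$ we have $n\Gamma'\ge\kappa/2$. We can therefore define $\Xi$ on $[-U_0/2,U_0/2]$ by

$$\Gamma(u_*+\Xi(v))=\Gamma(u_*)+\kappa v/n.$$

It satisfies $\Xi(0)=0$, $|\Xi'|\le2$ and $\mathrm{Lip}(\Xi')\le8M/(\lambda\kappa)\le1/U_0$.

For $\|F-U_0/2\|_*\le c_*$, let $S(F)=(F+u_*,F,\dots,F)$. This dataset satisfies Assumption 1, and its objective is $F+\Gamma(u_*)$. Suppose $F'$ is another such function, with $\|F'-F\|_*\le c_*\kappa/n$. Replace the first record of $S(F)$ by

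$$F+u_*+\Xi\big(n(F'-F)/\kappa\big).$$

This loss takes values in $[0,U]$, is $3c_*$-Lipschitz and is $4c_*$-smooth. The new objective is $F'+\Gamma(u_*)$, the same as that of $S(F')$. Since $\mathcal A$ is objective-based, $\mathcal A(S(F))$ and $\mathcal A(S(F'))$ satisfy the $(\varepsilon,\delta)$-DP inequality.

**Choice of parameters.** Put $N=n\varepsilon/\kappa$ and $D=d/(\log_2d)^{C_0}$. Take $d_0$ large enough that $D\ge2^{60}$. Let $K$ be the largest power of two not exceeding

$$\min\big\{D^{1/3},\ \max\{2^{20},(N^2/D)^{1/3}\}\big\}.$$

Proposition 1 applies with these values. Set

$$t_*=\frac{c_*}\Lambda\min\Big\{\frac1K,\frac{\sqrt{KD}}{2N}\Big\},\qquad F_H=\frac{U_0}2+t_*H,\qquad\mathcal M(H)=\mathcal A(S(F_H)).$$

Suppose $\|H-H'\|_*\le\Lambda/\sqrt{KD}$. Divide the segment from $F_H$ to $F_{H'}$ into $g=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$ equal steps. Each step has norm at most $c_*\kappa/n$. Chaining the DP inequalities gives (9), because $eg\delta\le e/\sqrt d\le K^{-1/2}$.

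So some dataset has error at least $t_*/2400$. By the choice of $K$ and the condition $N\ge\sqrt D$, we have $t_*\ge c\,c_*\mathcal R(N,D)/\Lambda$. This proves the theorem. ∎

### B.4 Proof of Theorem 3

We average the algorithm over datasets that have the same objective. Take $D$ and $g$ as above, and let $K$ be the largest power of two not exceeding $D^{1/3}$. Put $s_*=\Lambda/\sqrt{KD}$ and $t_*=g/(4s_*)$.

List the following functions as $v_1,\dots,v_m$:

- $(H'-H)/(4s_*)$, for each ordered pair in $\mathcal H$ with $\|H-H'\|_*\le s_*$.
- $t_*H/k_H$, for each $H\in\mathcal H$, where the integer $k_H$ is large enough to make the norm at most $1/4$.

Every $v_i$ has $\|v_i\|_*\le1/4$. For each $H$, fix $\mathbf c_H\in\mathbb Z^m$ with $\sum_i(\mathbf c_H)_iv_i=t_*H$.

For $\|v\|_*\le1/4$, the loss $\ell_v=\lambda\log(\frac34\bar\kappa(1+v))$ satisfies Assumption 1, since $\bar\kappa=e^{1/\lambda}\ge e$. Given $\mathbf c\in\mathbb Z^m$ with $\|\mathbf c\|_\infty\le b$, form a dataset $S(\mathbf c)$ with $m$ blocks of $b$ records. In block $i$, the first $|\mathbf c_i|$ records are $\ell_{\operatorname{sign}(\mathbf c_i)v_i}$ and the rest are $\ell_0$. The remaining $n-mb$ records have zero loss. Then

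$$e^{\mathcal F_{S(\mathbf c)}/\lambda}=\text{constant}+\frac{3\bar\kappa}{4n}\sum_i\mathbf c_iv_i.$$

This quantity is at most $2$ when $n\ge\bar\kappa mb$.

Let $\mathcal K=\{\mathbf c\in\mathbb Z^m:\sum_i\mathbf c_iv_i=0\}$. If $v_i$ belongs to the pair $(H,H')$, then $\mathbf c_{H'}-\mathbf c_H-g\mathbf e_i\in\mathcal K$. Draw $\mathbf u$ uniformly from a large box in a basis of the lattice $\mathcal K$. There are finitely many pairs, so we can choose the box such that, for each pair, $\mathbf c_{H'}+\mathbf u$ and $\mathbf c_H+g\mathbf e_i+\mathbf u$ are within total variation distance $1/d$. Choose $b$ to bound all these vectors, and put $n_0=\lceil\bar\kappa mb\rceil$.

Define $\mathcal M(H)=\mathcal A(S(\mathbf c_H+\mathbf u))$. Adding $g\mathbf e_i$ changes at most $g$ records. Group privacy therefore gives (9), with additive term at most $eg\delta+e/d\le2e/d\le K^{-1/2}$. On these datasets,

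$$\|\nabla\mathcal F\|\ge\frac{3\lambda\bar\kappa t_*}{8n}\|\nabla H\|,\qquad t_*\ge\frac{c\,d^{2/3}}{\varepsilon\log^Cd}.$$

Proposition 1 completes the proof. ∎
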